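# Annealed Depersonalization: Tackling Bounded Heterogeneity and Byzantine Clients in Convex Federated Learning with Rounds Logarithmic in the Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning (FL) must cope with clients whose data differ and with clients that misbehave. Under $(G,B)$-bounded gradient dissimilarity the attainable accuracy is understood, but known methods reach it in a number of rounds polynomial in the smoothness constant $L$. We show that a logarithm suffices for convex losses. Let $\theta$ bound the ratio of Byzantine to honest clients, let $\Lambda$ bound the initial local gaps, and put $N=(B^2+G^2/\epsilon^2)^{1/2}$. If $\theta N^2\le 1/4$, an annealed form of the *depersonalization mechanism* finds a model with gradient norm at most $\epsilon$ in $O(N\log(2+NL\Lambda/\epsilon^2))$ rounds. All honest clients take part in each round, local computation is not charged, and the server stores two vectors per client. When $L\Lambda/\epsilon^2$ is large, the condition on $\theta$ is necessary up to a constant. If also $N\ge14$, the round count is optimal up to a constant among zero-respecting methods, even without Byzantine clients. We also extend the method to weakly convex losses, under a smaller constant in the condition on $\theta$.

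**Index Terms**—Federated learning, depersonalization mechanism, statistical heterogeneity, Byzantine robustness, round complexity

## I. Introduction

FL trains one model on data that stay on many devices, and its main cost is communication. FedAvg [1] tries to save rounds by letting clients train locally before their models are averaged. Two obstacles limit the saving: (i) local losses differ, so long local training pulls the models apart, and (ii) some clients fail or send corrupted models. The obstacles reinforce each other, because an unusual honest model is hard to tell from a corrupted one.

FedProx [2] and SCAFFOLD [3] address (i) by changing the local update. For (i) and (ii) together, [5], [6] determined the order of the best possible gradient norm under bounded gradient dissimilarity. Robust gradient descent attains it in $O(L\Gamma/\epsilon^2)$ rounds for an initial gap $\Gamma$, or in $\tilde O(\kappa)$ rounds for condition number $\kappa$ [6]. Acceleration improves $\kappa$ to $\sqrt\kappa$ at best [7], [8], and the analysis of local steps in [9] is also polynomial in $L$.

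Other results reduce the role of $L$ under different hypotheses. Hessian similarity is used in [8], [10], [11], but gradient dissimilarity allows the Hessians to differ by order $L$. Lipschitz losses without faults are treated in [12], for the objective gap. To our knowledge, no Byzantine-robust method was known to reach the optimal error order in a number of rounds subpolynomial in $L$ from convexity and gradient dissimilarity alone.

Our starting point is FedDeper, proposed by Zhou, Li, Tang and Wang [4]. Each client keeps a personalized model $v_i$ and trains its upload toward the reflected point $2x-v_i$. Their analysis gives a rate of the same order as that of FedAvg.

*If the personalized offset fades while the penalty grows geometrically, this reflection has a potential function that needs only one inequality between consecutive uploads of each client. The server can check that inequality.* The potential argument therefore applies to every accepted upload, honest or not. Our contributions are as follows.

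- For convex losses under bounded dissimilarity and $\theta N^2<1/2$, the annealed method approaches the set of $\epsilon$-stationary points linearly, at a rate independent of $L$ (Theorem 1). For a fixed fraction of Byzantine clients and $\theta N^2\le1/4$, this gives $O(\log(2+L\Lambda/\epsilon^2))$ rounds.
- For $\ell$-weakly convex losses and $\theta N^2\le1/1500$, it needs $\tilde O(N(1+\ell\Gamma/\epsilon^2))$ rounds, with $L$ only inside a logarithm (Theorem 2).
- For zero-respecting methods and sufficiently large $N$ and $L$, the convex bound is tight up to a constant and the weakly convex bound up to a logarithm (Theorem 3).

Both upper bounds assume that honest clients answer in every round and solve their local problems accurately.

Section II sets up the problem and Section III describes the method. Section IV states its guarantees, Section V compares them with lower bounds, and Section VI concludes. All proofs are in the Appendix.

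## II. Preliminaries and Backgrounds

There are $n$ clients. An unknown set $\mathcal H$ of $h$ clients is honest, and a known number $\theta$ satisfies $(n-h)/h\le\theta$. The other clients are Byzantine: they may know everything, collude, send anything or stay silent. The objective is
$$f(x):=\frac1h\sum_{i\in\mathcal H}f_i(x),\qquad x\in\mathbb R^d,$$
and we seek a point of $\mathcal S_\epsilon:=\{x:\|\nabla f(x)\|\le\epsilon\}$.

A round has three parts: (i) the server broadcasts $x^k$, (ii) each client trains locally and uploads one vector $y_i^k$, and (iii) the server forms $x^{k+1}$. A client that misses a round counts as Byzantine. If bandwidth allows only $m$ clients at a time, a round takes $\lceil n/m\rceil$ slots.

In FedDeper [4], part (ii) takes stochastic gradient steps on a surrogate of the form
$$f_i(z)+\frac1{2\gamma}\|z+v_i-2x\|^2 \tag{1}$$
with a fixed $\gamma$. A large $\gamma$ permits long moves but leaves the clients far apart. A small $\gamma$ enforces agreement but makes progress slow.

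## III. Federated Learning with Annealed Depersonalization

The method passes once through all these values of $\gamma$. It starts with almost fully personalized models and ends with a common one. Given $\epsilon,\Lambda>0$, $N\ge1$, $\theta$ and a number of rounds $K$, define
$$c_N:=\min\Big\{\tfrac12,\ \big[(N^2-1)(N^2+3)\big]^{1/4}\Big\},\qquad \chi:=1-c_N-\theta N^2 .$$
We require $\chi>0$, which holds whenever $\theta N^2<1/2$. The parameters are
$$\alpha:=\frac{\chi}{100N},\quad \beta:=1-\alpha,\quad R:=N^2\epsilon,\quad s:=\frac{\chi\epsilon}{100},\quad \gamma_k:=\frac{4\Lambda}{s^2}\beta^k,\quad \eta:=\frac{s^2}{50KR}.$$

### A. Bounding the Influence of Each Client

We replace the square in (1) by the Huber function
$$\phi_k(e):=\max_{\|w\|\le R}\Big\{\langle w,e\rangle-\frac{\gamma_k}2\|w\|^2\Big\}.$$
It equals $\|e\|^2/(2\gamma_k)$ when $\|e\|\le\gamma_kR$. Its gradient is $\Pi(e/\gamma_k)$, where $\Pi$ is the projection onto the ball of radius $R$.

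Let $a_i^k:=2x^k-v_i^k$. An honest client finds a point $z_i^k$ that minimizes
$$f_i(z)+\phi_k(z-a_i^k) \tag{2}$$
up to an objective error of $\gamma_k\eta^2/2$. It uploads
$$y_i^k:=a_i^k-\gamma_k\,\Pi\big((a_i^k-z_i^k)/\gamma_k\big). \tag{3}$$

### B. Fading the Personalized Offset

The offset $v_i-x$ accumulates the client's disagreement with the average and slowly forgets it:
$$v_i^{k+1}:=x^{k+1}+\beta^2\big(v_i^k-x^k+y_i^k-x^{k+1}\big). \tag{4}$$

### C. Checking Consecutive Uploads

The server tracks (4) and computes the implied gradient $w_i^k:=(a_i^k-y_i^k)/\gamma_k$. In round $0$ it accepts the upload if $\|w_i^0\|\le s$. In later rounds it accepts if
$$\|w_i^k\|\le R\quad\text{and}\quad \langle w_i^k-w_i^{k-1},\,y_i^k-y_i^{k-1}\rangle\ge-\frac{\gamma_ks^2}{2K}. \tag{5}$$
For a missing or rejected upload, it sets $w_i^k:=w_i^{k-1}$ and $y_i^k:=a_i^k-\gamma_kw_i^k$, where $w_i^{-1}:=0$. This substitute always passes the test.

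### D. Procedure and Further Discussion

**Algorithm 1: Annealed Depersonalization**

1. Set $v_i^0\gets x^0$ for all $i$.
2. For $k=0,\dots,K-1$:
   - Each honest client solves (2) and uploads (3).
   - The server tests all uploads and substitutes where needed.
   - The server broadcasts $x^{k+1}\gets\frac1n\sum_{i=1}^ny_i^k$.
   - The personalized models are updated by (4).
3. Return $x^K$.

Honest uploads are never rejected. Without Byzantine clients the tests can be dropped, and the server is that of FedAvg. With them, the server must see individual uploads and store $w_i^{k-1}$ and $y_i^{k-1}$.

Several ingredients come from earlier work. For $\beta=1$ and $R=\infty$, the iteration is Douglas–Rachford splitting in Spingarn's form [13]. Geometric parameter sequences go back to alternating direction methods [14]. Norm penalties that limit a client's influence appear in RSA [15], and Kardam [16] filters clients by comparing successive gradients. Monotonicity between consecutive iterates is used to analyze Halpern's iteration [17]. Increasing regularization is a known way to make gradients small [18], [19]. What we add is the potential of Lemma 4, its enforcement on Byzantine clients, and the distance estimate of Lemma 5.

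## IV. Convergence Analysis

The assumptions concern honest clients only.

**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Convexity and bounded gaps). Each $f_i$ is convex and differentiable, and $f_i(x^0)-\inf f_i\le\Lambda$.

**Assumption 3** (Bounded dissimilarity). There are $B\ge1$ and $G\ge0$ such that, for all $x$,
$$\frac1h\sum_{i\in\mathcal H}\|\nabla f_i(x)\|^2\le B^2\|\nabla f(x)\|^2+G^2 .$$

Assumption 3 is the one used in [3], [4] and, with $B^2$ shifted by one, in [6]. With $N:=(B^2+G^2/\epsilon^2)^{1/2}$, it implies
$$\frac1h\sum_{i\in\mathcal H}\|\nabla f_i(p)\|^2\le N^2\epsilon^2\qquad\text{for all }p\in\mathcal S_\epsilon . \tag{6}$$
Theorem 1 needs only (6), for any $N\ge1$. In Corollary 1 and Theorems 2–3, $N$ has the value just given.

**Theorem 1.** *Suppose that Assumption 2 and (6) hold and that $\chi>0$. For every behavior of the Byzantine clients, Algorithm 1 satisfies*
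$$\operatorname{dist}(x^{k+1},\mathcal S_\epsilon)\le 3N\epsilon\,\gamma_0\Big(1-\frac{\chi}{100N}\Big)^k,\qquad 0\le k<K .$$

**Corollary 1.** *Suppose that Assumptions 1–3 hold and that $\theta N^2\le1/4$. Run with inputs $0.9\epsilon$ and $N/0.9$, Algorithm 1 returns a point of $\mathcal S_\epsilon$ after*
$$K=O\Big(\Big(B+\frac G\epsilon\Big)\log\Big(2+\frac{NL\Lambda}{\epsilon^2}\Big)\Big)\ \text{rounds}.$$

**Remark 1.** For $\theta>0$ the hypothesis gives $N\le\theta^{-1/2}$, so
$$K=O\Big(\theta^{-1/2}\log\Big(2+\frac{L\Lambda}{\theta\epsilon^2}\Big)\Big).$$
If $G>0$ and $\theta B^2\le1/8$, this covers $\epsilon^2=8\theta G^2$, which is the optimal error order [5], [6]. If $f$ is also $\mu$-strongly convex, the excess loss is at most $4\theta G^2/\mu$. The round count depends on neither $n$ nor $d$.

**Remark 2.** Since $c_N\to0$ as $N\to1$, Theorem 1 with $B=1$ tolerates any Byzantine fraction below one half. It then requires $\epsilon/G$ to exceed a constant that depends on the fraction.

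**Theorem 2.** *Suppose that Assumptions 1 and 3 hold, that each $f_i+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\ge0$, and that $f(x^0)-\inf f\le\Gamma$ for some $\Gamma>0$. Let $\theta N^2\le1/1500$ and $\lambda:=2\ell+\epsilon^2/\Gamma$. For every behavior of the Byzantine clients, repeated calls to Algorithm 1 on regularized losses return a point of $\mathcal S_\epsilon$ within*
$$O\Big(N\Big(1+\frac{\ell\Gamma}{\epsilon^2}\Big)\log\Big(2nN\Big(1+\frac L\lambda\Big)\Big)\Big)\ \text{rounds}.$$

**Remark 3.** Both theorems are deterministic once the local accuracy in (2) is met. Local SGD may therefore be used, with a union bound over its failure probabilities. Substantial local work is unavoidable. With $\tau$ gradients per client per round, a zero-respecting method needs $\Omega(\sqrt{L\Lambda}/(\tau\epsilon))$ rounds even for identical convex clients [22].

## V. Performance Evaluation

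We evaluate the method against lower bounds. No experiments are reported.

### A. Comparison Setup

We use the distributed *zero-respecting* model of [20], [21], with $x^0=0$. A client may evaluate any number of its own gradients in a round. It knows a coordinate once that coordinate has been nonzero in one of its own gradients, or in any client's gradient from an earlier round. Its queries must be supported on coordinates it knows. The output must be supported on coordinates known to some client. Without faults and with gradient descent as local solver, Algorithm 1 is of this type.

### B. Optimality Results

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold. In (i) and (ii), $n$ is any even number and all clients are honest.*

*(i) Let $N\ge14$ and $L\Lambda\ge CN^2\epsilon^2$. On some instance satisfying Assumptions 1–3, every zero-respecting method needs at least $cN\log\frac{L\Lambda}{N^2\epsilon^2}$ rounds to output a point of $\mathcal S_\epsilon$.*

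*(ii) Let $N\ge126$, $L\ge N^2\ell$ and $\ell\Gamma\ge C\epsilon^2$. On some instance satisfying the loss assumptions of Theorem 2, every zero-respecting method needs at least $cN\ell\Gamma/\epsilon^2$ rounds.*

*(iii) Let $1\le b\le n/2$ clients be Byzantine and let $\theta=b/(n-b)$. If $\theta N^2>1$ and $L\Lambda\ge\epsilon^2/\theta^2$, then no algorithm outputs a point of $\mathcal S_\epsilon$ with probability above $1/2$ on every instance satisfying Assumptions 1–3.*

Hence, for $N\ge14$, $\theta N^2\le1/4$ and $L\Lambda/\epsilon^2\ge CN^3$, the convex round complexity of zero-respecting methods is
$$\Theta\Big(\Big(B+\frac G\epsilon\Big)\log\frac{L\Lambda}{\epsilon^2}\Big).$$
In this range, tolerating Byzantine clients costs only a constant factor in rounds.

Part (ii) shows that a bound on negative curvature is needed, since the choice $\ell=L/N^2$ brings back a polynomial dependence on $L$. Part (iii) is the usual indistinguishability argument [5], [6]. It shows that the sufficient condition $\theta N^2<1/2$ is within a factor of two of a necessary one.

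| Method | Losses | Byzantine clients | Rounds |
|---|---|---|---|
| FedDeper [4] | non-convex | no | bound of order at least $L\Gamma/\epsilon^2$ |
| Robust gradient descent [6] | non-convex | yes | $O(L\Gamma/\epsilon^2)$ |
| Robust gradient descent [6] | strongly convex | yes | $\tilde O(\kappa)$ |
| Robust acceleration [7], [8] | strongly convex | yes | $\tilde O(\sqrt\kappa)$ at best |
| Corollary 1 | convex | yes | $O(N\log(2+NL\Lambda/\epsilon^2))$ |
| Theorem 2 | $\ell$-weakly convex | yes | $\tilde O(N(1+\ell\Gamma/\epsilon^2))$ |

## VI. Conclusion

For convex losses with bounded dissimilarity, annealed depersonalization reaches the optimal order of Byzantine error in a number of rounds logarithmic in the smoothness. For zero-respecting methods this count is optimal in the range stated above. Three questions remain: (i) the factor two in the condition on $\theta$, (ii) the logarithmic gap for weakly convex losses, and (iii) whether the factor $n/m$ for small cohorts and the server's per-client memory can be avoided.

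## References

[1] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] T. Li et al., "Federated optimization in heterogeneous networks," MLSys, 2020.

[3] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[4] Y. Zhou, Z. Li, T. Tang, and R. Wang, "Depersonalized federated learning: Tackling statistical heterogeneity by alternating stochastic gradient descent," arXiv:2210.03444.

[5] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," ICLR, 2022.

[6] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," NeurIPS, 2023.

[7] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," 2025.

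[8] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity," preprint, 2026.

[9] Y. Allouah et al., "Byzantine-robust federated learning: Impact of client subsampling and local updates," ICML, 2024.

[10] X. Jiang, A. Rodomanov, and S. U. Stich, "Stabilized proximal-point methods for federated optimization," arXiv:2407.07084.

[11] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, "SCAFFOLD under Hessian similarity: Sharp convergence rates," arXiv:2610.35663.

[12] K. Palenzuela, A. Dadras, A. Yurtsever, and T. Löfstedt, "Provable reduction in communication rounds for non-smooth convex federated learning," arXiv:2503.21627.

[13] J. E. Spingarn, "Partial inverse of a monotone operator," Appl. Math. Optim., 1983.

[14] D. W. Peaceman and H. H. Rachford, "The numerical solution of parabolic and elliptic differential equations," J. SIAM, 1955.

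[15] L. Li, W. Xu, T. Chen, G. B. Giannakis, and Q. Ling, "RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets," AAAI, 2019.

[16] G. Damaskinos et al., "Asynchronous Byzantine machine learning (the case of SGD)," ICML, 2018.

[17] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," COLT, 2020.

[18] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," NeurIPS, 2018.

[19] D. J. Foster et al., "The complexity of making the gradient small in stochastic convex optimization," COLT, 2019.

[20] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[21] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," NeurIPS, 2020.

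[22] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points," parts I and II, Math. Program., 2020 and 2021.

## Appendix A. Proof of Lemmas

For tuples of vectors indexed by clients, write $\langle u,u'\rangle:=\frac1n\sum_{i=1}^n\langle u_i,u_i'\rangle$. A subscript $\mathcal H$ or $\mathcal B$ restricts the sum to honest or Byzantine clients and keeps the factor $1/n$. The symbols $w_i^k,y_i^k$ denote values after any substitution, so $\|w_i^k\|\le R$ for every client. Put $S:=N\epsilon$. Then $s=\alpha S$, $\alpha\le0.01$ and $\eta\le s/50$. Lemmas 2–5 assume the hypotheses of Theorem 1.

**Definition 1** (Deviations). Let $\bar w^k:=\frac1n\sum_iw_i^k$ and
$$\xi_i^k:=w_i^k-\bar w^k,\qquad \Delta^k:=\xi^k-\xi^{k-1},\qquad q^k:=\xi^k-\beta\xi^{k-1},$$
where $\xi^{-1}=0$. These tuples have mean zero. Also $\|\xi_i^k\|\le2R$ and $\|q_i^k\|\le4R$.

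**Definition 2** (Clipped Graph). For $r>0$ and a convex differentiable $F$ that is bounded below, let
$$\mathcal C(F,r):=\{(z+tw,\,w):\ w=\nabla F(z),\ \|w\|\le r,\ t\ge0,\ t(r-\|w\|)=0\}.$$

**Lemma 1** (Clipped Gradients).

*(a) If $(y,w),(y',w')\in\mathcal C(F,r)$, then $\langle w-w',y-y'\rangle\ge0$.*

*(b) For every $x$, with $g:=\nabla F(x)$, there is $u$ such that $(x,u)\in\mathcal C(F,r)$, $\|u\|\le\|g\|$ and $\|g-u\|^2\le(\|g\|^2-r^2)_+$.*

*Proof.* (a) The inner product equals
$$\langle w-w',z-z'\rangle+t\langle w-w',w\rangle+t'\langle w'-w,w'\rangle .$$
The first term is nonnegative by convexity. If $t>0$, then $\|w\|=r\ge\|w'\|$, so the second term is nonnegative. The third is symmetric.

(b) If $\|g\|\le r$, take $u=g$. Otherwise let $z$ minimize the coercive function $F(z)+r\|z-x\|$. Then $z\ne x$ and $u:=\nabla F(z)=r(x-z)/\|x-z\|$, so $(x,u)\in\mathcal C(F,r)$. Convexity gives $\langle g-u,u\rangle\ge0$. Hence $\|g-u\|^2=\|g\|^2-r^2-2\langle g-u,u\rangle\le\|g\|^2-r^2$. ∎

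**Lemma 2** (Round Identities). *For all $i$ and $k$,*
$$a_i^k=x^k+\beta\gamma_k\xi_i^{k-1},\qquad x^{k+1}=x^k-\gamma_k\bar w^k,\qquad y_i^k=x^{k+1}-\gamma_kq_i^k .$$

*Proof.* The first identity holds for $k=0$. Given it for some $k$, the other two follow from $y_i^k=a_i^k-\gamma_kw_i^k$ by averaging and subtracting. The bracket in (4) then equals $-\gamma_k\xi_i^k$, which gives the first identity for $k+1$. ∎

**Lemma 3** (Honest Uploads). *Every honest upload is accepted. For each $i\in\mathcal H$ and each $k$, there is $\hat w_i^k$ with $\|w_i^k-\hat w_i^k\|\le\eta$ such that $\hat y_i^k:=a_i^k-\gamma_k\hat w_i^k$ satisfies $(\hat y_i^k,\hat w_i^k)\in\mathcal C(f_i,R)$.*

*Proof.* We use induction on $k$ and drop the index $i$. The function (2) is coercive, so it has a minimizer $\hat z$, and
$$\hat w^k:=\nabla f_i(\hat z)=\Pi\big((a^k-\hat z)/\gamma_k\big).$$
Thus $a^k-\hat z=(\gamma_k+t)\hat w^k$ with $t\ge0$, and $t=0$ unless $\|\hat w^k\|=R$. This gives membership in $\mathcal C(f_i,R)$.

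Since $f_i$ is convex and $\phi_k$ is convex and $\gamma_k^{-1}$-smooth, the objective error at $z^k$ is at least $\frac{\gamma_k}2\|w^k-\hat w^k\|^2$. Hence $\|w^k-\hat w^k\|\le\eta$.

For $k=0$ we have $a^0=x^0$, and convexity gives $\Lambda\ge f_i(x^0)-f_i(\hat z)\ge\gamma_0\|\hat w^0\|^2$. So $\|w^0\|\le s/2+\eta\le s$.

For $k\ge1$, the norm test holds by (3). By Lemma 2,
$$y^k-y^{k-1}=\gamma_k(\beta\xi^{k-1}-w^k)+\gamma_{k-1}q^{k-1},$$
which has norm at most $7\gamma_{k-1}R$. Applying Lemma 1(a) to the two exact pairs gives
$$\langle w^k-w^{k-1},y^k-y^{k-1}\rangle\ge-2\eta\cdot7\gamma_{k-1}R-2R\cdot2\gamma_{k-1}\eta=-\frac{18\gamma_ks^2}{50\beta K}.$$
This implies (5). ∎

**Lemma 4** (Bounded Potential). *For $0\le k<K$,*
$$E_k:=\|\bar w^k\|^2+\|\Delta^k\|^2-\frac{\alpha^2}\beta\|\xi^k\|^2\le2s^2 .$$

*Proof.* Since $\Delta^0=\xi^0$, we have $E_0\le\|w^0\|^2\le s^2$. Let $k\ge1$. Substituting $q^k=\Delta^k+\alpha\xi^{k-1}$ and $q^{k-1}=\beta\Delta^{k-1}+\alpha\xi^{k-1}$ in Lemma 2 gives
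$$y_i^k-y_i^{k-1}=-\gamma_k\Big(\bar w^k+\Delta_i^k-\Delta_i^{k-1}-\frac{\alpha^2}\beta\xi_i^{k-1}\Big).$$
Also $w_i^k-w_i^{k-1}=\bar w^k-\bar w^{k-1}+\Delta_i^k$. Inequality (5) holds for all $n$ clients. When we average it, products of a common vector with a mean-zero tuple vanish, and we obtain
$$\langle\bar w^k-\bar w^{k-1},\bar w^k\rangle+\langle\Delta^k-\Delta^{k-1},\Delta^k\rangle-\frac{\alpha^2}\beta\langle\xi^k-\xi^{k-1},\xi^{k-1}\rangle\le\frac{s^2}{2K}.$$
The inequalities $2\langle u-u',u\rangle\ge\|u\|^2-\|u'\|^2\ge2\langle u-u',u'\rangle$ now give $E_k\le E_{k-1}+s^2/K$. ∎

**Lemma 5** (One Round Progress). *If $\|\xi^{k-1}\|_{\mathcal H}\le5S$ and $\|\xi^{k-1}\|\le7S$, then $\xi^k$ satisfies the same two bounds, and $\operatorname{dist}(x^{k+1},\mathcal S_\epsilon)\le3S\gamma_k$.*

*Proof.* **Step 1: consequences of the potential.** Lemma 4 gives
$$\|\xi^k\|\le7S+\|\Delta^k\|\le7S+\sqrt2\,s+1.01\alpha\|\xi^k\|,$$
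so $\|\xi^k\|\le7.1S$. Using Lemma 4 again,
$$\|\bar w^k\|\le8s,\qquad\|\Delta^k\|\le8s,\qquad\|q^k\|\le\|\Delta^k\|+\alpha\|\xi^{k-1}\|\le15s. \tag{7}$$
Since $\chi>0$, we have $\theta N^2<1$ and $n/h\le2$. Therefore
$$\Big\|\frac1h\sum_{i\in\mathcal H}\hat w_i^k\Big\|\le\eta+2\|\bar w^k\|+\theta R\le17s+\theta N^2\epsilon. \tag{8}$$

**Step 2: a comparison point.** Write $x:=x^{k+1}$. Lemma 1(b), applied to $f$ with radius $\epsilon$, gives $p\in\mathcal S_\epsilon$ and $t\ge0$ such that $x-p=tg$, where $g:=\nabla f(p)$. Moreover $\|g\|=\epsilon$ unless $x=p$.

For $i\in\mathcal H$, let $g_i:=\nabla f_i(p)$ and take $(p,u_i)\in\mathcal C(f_i,R)$ from Lemma 1(b). By (6), $\|u\|_{\mathcal H}\le S$. We claim that, when $x\ne p$,
$$\frac1h\sum_{i\in\mathcal H}\|u_i-g_i\|\le c_N\epsilon. \tag{9}$$
First, $\|u_i-g_i\|\le(\|g_i\|^2-R^2)_+^{1/2}\le\|g_i\|^2/(2R)$, and the honest average of the last expression is at most $\epsilon/2$. Second, $R\ge\|g\|$ gives $\|u_i-g_i\|^2\le\|g_i-g\|\,\|g_i+g\|$. The honest averages of $\|g_i-g\|^2$ and $\|g_i+g\|^2$ are at most $(N^2-1)\epsilon^2$ and $(N^2+3)\epsilon^2$. Two applications of Cauchy–Schwarz complete (9).

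By (8), (9) and $\chi\epsilon=100s$,
$$\frac1n\sum_{i\in\mathcal H}\langle u_i-\hat w_i^k,x-p\rangle\ge\frac hn(\chi\epsilon-17s)\|x-p\|\ge40s\|x-p\|. \tag{10}$$
This also holds when $x=p$.

**Step 3: monotonicity against $p$.** We have $\hat y_i^k-x=-\gamma_kq_i^k+\gamma_k(w_i^k-\hat w_i^k)$. For $i\in\mathcal H$, Lemma 1(a) therefore gives
$$\langle u_i-\hat w_i^k,x-p\rangle\le\langle\hat w_i^k-u_i,\hat y_i^k-x\rangle\le-\gamma_k\langle w_i^k-u_i,q_i^k\rangle+6\gamma_kR\eta .$$
Sum over $\mathcal H$, write $w_i^k=\xi_i^k+\bar w^k$, and use (7) and (10):
$$\frac{40s}{\gamma_k}\|x-p\|+\langle\xi^k,q^k\rangle_{\mathcal H}\le(S+8s)\,15s+6R\eta\le17Ss. \tag{11}$$

**Step 4: conclusion.** Suppose that $\|\xi^k\|_{\mathcal H}>5S$. Then $\|\xi^k\|_{\mathcal H}\ge\|\xi^{k-1}\|_{\mathcal H}$, so
$$\langle\xi^k,q^k\rangle_{\mathcal H}\ge(1-\beta)\|\xi^k\|_{\mathcal H}^2>25Ss,$$
which contradicts (11). Hence $\|\xi^k\|_{\mathcal H}\le5S$.

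Next, $\|w^k\|_{\mathcal B}^2\le\theta R^2\le S^2$, so $\|\xi^k\|\le5S+S+8s\le7S$. Finally, (7) and (11) give $40s\|x-p\|\le\gamma_k(17+75)Ss$, and so $\|x-p\|\le3S\gamma_k$. ∎

The lower bounds share one construction. As in [20], it divides the links of a chain between two groups of clients. Here we also cap the total force on each group's links.

**Definition 3** (Capped Chain). Fix a smooth function $\Phi$, a matrix $D$ with $\|D\|\le2$, an offset $o$, and weights $\sigma_j>0$. Put $z:=Dx-o$, and let $I_1,I_2$ be the odd and even link indices. For $r=1,2$ define
$$\psi_r(z):=\max\Big\{\sum_{j\in I_r}\Big(w_jz_j-\frac{w_j^2}{2\sigma_j}\Big):\ \sum_{j\in I_r}w_j^2\le\Big(\frac{N\epsilon}6\Big)^2\Big\}.$$
Half of the clients hold $\Phi+2\psi_1$, and the others hold $\Phi+2\psi_2$. Let $w=w(x)$ collect the two maximizers, so that $\nabla f=\nabla\Phi+D^\top w$.

As a function of $x$, each $2\psi_r$ is convex and $8\max_j\sigma_j$-smooth, and it lies between $0$ and $\sum_j\sigma_jz_j^2$. Also, $z_j=0$ implies $w_j=0$.

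Let $V_j$ be the span of the first $j$ coordinate vectors. Call $j$ a *cut* if each client's gradient map preserves $V_j$ or preserves $V_{j+1}$.

**Lemma 6** (Chain Properties). *Suppose that $N\ge2$ and $\|w(x)\|\le\frac N7\|\nabla f(x)\|$ for all $x$. Then:*

*(a) Assumption 3 holds.*

*(b) On $\mathcal S_\epsilon$, we have $w_j=\sigma_jz_j$ for all $j$.*

*(c) If $j_1<\dots<j_J$ are cuts, a zero-respecting output after at most $J$ rounds lies in $V_{j_J+1}$.*

*Proof.* (a) The hypothesis and the two caps give
$$\|\nabla f_i-\nabla f\|\le2\|w\|\le\tfrac N2\min\{\|\nabla f\|,\epsilon\}. \tag{12}$$
Either $B^2\ge N^2/2\ge1+N^2/4$, or $G^2\ge N^2\epsilon^2/2$. In both cases (12) implies Assumption 3.

(b) On $\mathcal S_\epsilon$ we have $\|w\|\le N\epsilon/7$, so neither cap is active.

(c) Let $j$ be a cut. If all known coordinates lie in $V_j$ before a round, they lie in $V_{j+1}$ after it. The claim follows by induction. ∎

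## Appendix B. Proof of Theorems

**Proof of Theorem 1.** The hypothesis of Lemma 5 holds for $k=0$ because $\xi^{-1}=0$. By induction, its conclusion holds for all $k<K$. ∎

**Proof of Corollary 1.** Condition (6) holds for the pair $(0.9\epsilon,N/0.9)$, and for this pair $\chi\ge\frac12-\frac1{4\cdot0.81}>0.19$. By Theorem 1 and smoothness,
$$\|\nabla f(x^K)\|\le0.9\epsilon+3LN\epsilon\gamma_{K-1}.$$
It suffices that $30LN\gamma_{K-1}\le1$. Since $\gamma_0=O(\Lambda/\epsilon^2)$ and $\alpha=\Omega(1/N)$, the stated $K$ is enough. ∎

**Proof of Theorem 2.** Start from $c_0:=x^0$ and $r_0:=\sqrt{\lambda\Gamma}\ge\epsilon$. In stage $t$, put
$$F_i:=f_i+\frac\lambda2\|\cdot-c_t\|^2,\qquad\rho:=r_t/8,$$
and let $F$ be the honest average of the $F_i$. We run Algorithm 1 from $c_t$ to find $c_{t+1}$ with $\|\nabla F(c_{t+1})\|\le2\rho$. The server then computes
$$e_t:=\lambda\|c_{t+1}-c_t\|,\qquad r_{t+1}:=r_t/4+e_t\ \ge\ \|\nabla f(c_{t+1})\|,$$
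and stops if $r_{t+1}\le\epsilon$.

*Cost of a stage.* Each $F_i$ is $\frac\lambda2$-strongly convex and $(L+\lambda)$-smooth. The minimizer $p^*$ of $F$ satisfies $\lambda\|p^*-c_t\|\le2r_t=16\rho$. For $t=0$ this follows from $\frac\lambda2\|p^*-c_0\|^2\le\Gamma$. For $t\ge1$ it follows from $\|\nabla F(c_t)\|=\|\nabla f(c_t)\|\le r_t$.

If $\|\nabla F(p)\|\le\rho$, then $\lambda\|p-c_t\|\le18\rho$, and so $\|\nabla f(p)\|\le19\rho$. A common regularizer does not change the variance of the gradients. Since $\rho\ge\epsilon/8$,
$$\frac1h\sum_{i\in\mathcal H}\|\nabla F_i(p)\|^2\le\rho^2+361(B^2-1)\rho^2+G^2\le(19N)^2\rho^2 .$$
Thus (6) holds for the pair $(\rho,19N)$, and $\chi\ge\frac12-\frac{361}{1500}>\frac14$. Taking $p=p^*$ and using smoothness, we also get
$$F_i(c_t)-\inf F_i\le\frac{\|\nabla F_i(c_t)\|^2}\lambda\le\frac{\rho^2}\lambda\Big(19N\sqrt n+16\Big(1+\frac L\lambda\Big)\Big)^2 .$$
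Use the right side as $\Lambda$. By Theorem 1, the stage takes $O(N\log(2nN(1+L/\lambda)))$ rounds.

*Number of stages.* Strong convexity of $F$ gives
$$\lambda\big(f(c_t)-f(c_{t+1})\big)\ge\tfrac34e_t^2-\tfrac14r_te_t\ge\tfrac12e_t^2-\tfrac1{16}r_t^2\ge\tfrac14r_{t+1}^2-\tfrac18r_t^2,$$
where the last step uses $r_{t+1}^2\le r_t^2/8+2e_t^2$. Summing over $T$ stages yields $\sum_{t=1}^Tr_t^2\le8\lambda\Gamma+r_0^2=9\lambda\Gamma$. Hence the method stops within $1+9\lambda\Gamma/\epsilon^2=10+18\ell\Gamma/\epsilon^2$ stages. ∎

**Proof of Theorem 3(i).** Put
$$M:=\lfloor N/7\rfloor\ge2,\quad\vartheta:=1-\frac1M,\quad\sigma:=\frac{25M^2\epsilon^2}\Lambda,\quad T:=\Big\lfloor M\log_{16}\frac L{8\sigma}\Big\rfloor .$$
Note that $\vartheta^M\ge1/4$, and that $T\ge M+2$ when $C$ is large. Use Definition 3 on $\mathbb R^T$ with $\Phi=0$, the convention $x_0:=0$, and
$$(Dx)_j:=x_j-\vartheta x_{j-1},\qquad\sigma_j:=\sigma\vartheta^{-2j},\qquad o_j:=\frac{5\sqrt M\,\epsilon}{\sigma_j}\mathbf 1_{\{j\le M\}} .$$
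The losses are convex and nonnegative, and their smoothness is at most $8\sigma16^{T/M}\le L$. Their values at $0$ are at most $\sum_j\sigma_jo_j^2\le\Lambda$. Also $\|\nabla f\|=\|D^\top w\|\ge\|w\|/M$, so Lemma 6 applies.

Suppose that $x\in\mathcal S_\epsilon$ and $x_T=0$. The sum $\sum_j\vartheta^{-j}(Dx)_j$ telescopes to $\vartheta^{-T}x_T=0$. By Lemma 6(b),
$$\Big|\sum_j\vartheta^jw_j\Big|=\sigma\sum_j\vartheta^{-j}o_j=5\sqrt M\,\epsilon\sum_{j\le M}\vartheta^j\ge\tfrac54M^{3/2}\epsilon .$$
By Cauchy–Schwarz, the left side is at most $\sqrt M\|w\|\le M^{3/2}\epsilon$. This is a contradiction, so $\mathcal S_\epsilon$ does not meet $V_{T-1}$.

For $j\ge M$, the group that does not hold link $j+1$ preserves $V_j$. Hence $M,\dots,T-2$ are cuts, and more than $T-M-1$ rounds are needed. For large $C$, this is at least $cN\log\frac{L\Lambda}{N^2\epsilon^2}$. ∎

**Proof of Theorem 3(ii).** We insert capped links into a non-convex chain of the type used in [22]. Fix a nondecreasing $C^2$ function $\omega$ with $\omega=0$ on $(-\infty,0]$, $\omega=1$ on $[1,\infty)$, and $\omega'>0$ on $(0,1)$. Put $\varphi(u):=\omega((u+2)/5)$, and choose $\epsilon_0\in(0,1/2]$ with $\varphi'\ge2\epsilon_0$ on $[-1,2]$. We first treat the accuracy $\epsilon_0$.

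Let $M:=\lfloor N/63\rfloor\ge2$, and take $T$ consecutive blocks of $3M$ coordinates. Let $P_t$ and $Q_t$ be $M^{-1/2}$ times the sums of the first and last $M$ coordinates of block $t$. With $Q_0:=1$, define
$$\Phi:=\sum_{t=1}^T\Big[\tfrac12\min\{P_t,0\}^2-\omega(Q_{t-1})\varphi(P_t)\Big].$$
The summands depend on disjoint sets of orthonormal coordinates. So $\Phi$ is $\ell_0$-smooth for an absolute constant $\ell_0\ge1$. The links are $z_j=x_j-x_{j-1}$ for neighbors in the same block, with $\sigma_j=8M^2$. Each loss is then $\ell_0$-weakly convex and $(\ell_0+64M^2)$-smooth, and $f(0)-\inf f\le T$.

*Dissimilarity.* The vector $D^\top w$ sums to zero on each block. Hence the entries of $\nabla f$ in block $t$ sum to $\sqrt M(\partial_{P_t}\Phi+\partial_{Q_t}\Phi)$. Both partial derivatives are nonpositive, so Cauchy–Schwarz gives $\|\nabla\Phi\|\le\sqrt3\|\nabla f\|$. Up to sign, each $w_j$ is a partial sum of $D^\top w$ within its block. Therefore
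$$\|w\|\le3M\|D^\top w\|\le9M\|\nabla f\|\le\tfrac N7\|\nabla f\|,$$
and Lemma 6 applies.

*Stationary points.* Let $\|\nabla f(x)\|\le\epsilon_0$. By Lemma 6(b),
$$|P_t-Q_t|\le\sqrt3M\|z\|\le\sqrt3M\cdot\frac{9M\epsilon_0}{8M^2}<1 .$$
If $Q_{t-1}\ge1$ and $P_t\le2$, then $\partial_{P_t}\Phi\le-2\epsilon_0$, which contradicts $\|\nabla\Phi\|\le\sqrt3\epsilon_0$. So $Q_{t-1}\ge1$ implies $P_t>2$ and hence $Q_t\ge1$. By induction, $Q_T\ge1$.

*Rounds.* If $j$ lies in the middle third of a block, then $\nabla\Phi$ preserves $V_j$, because $\omega(0)=\omega'(0)=0$. So $j$ is a cut whenever $j$ and $j+1$ both lie in a middle third. There are $(M-1)T$ such cuts. After that many rounds the output still has $Q_T=0$.

*Scaling.* Replace $f_i(x)$ by $\frac{\ell r^2}{\ell_0}f_i(x/r)$, where $r:=\ell_0\epsilon/(\ell\epsilon_0)$. This multiplies gradients by $\epsilon/\epsilon_0$, so (12) holds at accuracy $\epsilon$ and gives Assumption 3. The losses become $\ell$-weakly convex, with smoothness at most $\ell(1+64M^2)\le N^2\ell\le L$. The initial gap is at most $\Gamma$ for $T:=\lfloor\epsilon_0^2\ell\Gamma/(\ell_0\epsilon^2)\rfloor$. For large $C$, this gives $(M-1)T\ge cN\ell\Gamma/\epsilon^2$. ∎

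**Proof of Theorem 3(iii).** Choose $\epsilon'\in(\epsilon,\sqrt2\epsilon]$ with $\theta(B^2+G^2/\epsilon'^2)\ge1$, and put $A:=\epsilon'/\theta$. On $\mathbb R$, let $\varphi$ have derivative
$$\varphi'(x)=-\min\{A,(A-Lx)_+\}.$$
It is convex and $L$-smooth, and $\varphi(0)-\inf\varphi=A^2/(2L)\le\Lambda$.

Let $b$ clients follow the protocol with loss $\varphi(x)$, another $b$ with loss $\varphi(-x)$, and the rest with loss $0$. Either of the first two groups may be the Byzantine one, and the transcript has the same distribution in both cases. In each case $f(x)=\theta\varphi(\pm x)$ and $|f'|\le\epsilon'$, so
$$\frac1h\sum_{i\in\mathcal H}|f_i'|^2=\frac{|f'|^2}\theta\le B^2|f'|^2+G^2 .$$
An output $x\le0$ has $|f'(x)|=\epsilon'>\epsilon$ in one case, and an output $x\ge0$ has this property in the other. The algorithm therefore fails with probability at least $1/2$ in one of them. ∎
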